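# Simulating Tapes with Stacks: What Is Each Stack Worth?

Claude

*Autonomous unpublished manuscript*

A Turing-machine tape can be replaced by two stacks, so $2k$ stacks simulate $k$ tapes in real time. It has been known since 1984 that $k$ stacks do not suffice, which leaves the range from $k+1$ to $2k-1$. We settle this range for on-line simulation by tracking where each stored symbol originated. **Necessity:** for $0\le j<k$, simulating $n$ steps of $k$ tapes with $k+j$ stacks takes $\Omega\big(n(\log n/\log\log n)^{1/(j+1)}\big)$ steps, however the data are encoded. Real-time and linear-time simulation therefore need exactly $2k$ stacks. **Sufficiency:** when $k+j\ge3$, a new simulation runs in $O\big(n(\log n)^{1/(j+1)}(\log\log n)^2\big)$ steps. The optimal slowdown is thus $(\log n)^{1/(j+1)+o(1)}$, and it becomes constant only with the $2k$-th stack.

## 1. Introduction

Cutting a tape at its head leaves two stacks. For several tapes this construction looks wasteful. A moving head reads from only one of its two stacks, and the stacks that receive the written symbols might be shared.

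Ďuriš, Galil, Paul and Reischuk [1] proved that simulating $k$ tapes on-line with $k$ stacks takes $\Omega(n(\log n)^{1/(k+1)})$ steps. With $k+1$ or more stacks, the simulator has more access points than the machine it simulates, and we know of no earlier superlinear lower bound. The smallest such case is two tapes against three stacks. We ask how many stacks are needed, and how much time is lost with each smaller number.

Our bookkeeping resembles the value-provenance method of Zhao, Guo, Zhang, Zhang and Chen [2]. They label every stored copy of a block by its origin, and use these labels to find the exact cost of FIFO retrieval through one stack. We label every stack symbol by the time at which it was pushed. We prove two results.

- **All $2k$ stacks are needed (Section 4).** At some time scale, a fast simulator must use $k$ stacks to release old data, and one more stack to retain new data for each distinct head speed. The heads can move at $k$ widely separated speeds (Theorem 2, Corollary 3).
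- **Each extra stack lowers the exponent (Section 5).** Heads of similar speed can share the stack that receives their written data. With $j$ shared stacks this matches the lower bound up to a power of $\log\log n$ (Theorem 4, Corollary 5).

**What origins add.** Counting access points cannot distinguish a stack from a tape. Origins can: a tape head reads old data and leaves new data in one motion, whereas a stack that keeps a new symbol loses access to everything older. In [2], blocks are indivisible by assumption. We make no such assumption, and use compression arguments to show that symbols of each origin must be present. Table 1 lists the resulting bounds.

**Table 1. Slowdown of on-line simulation of $k$ tapes by $p\ge3$ stacks.** Here $\Lambda=\log n/\log\log n$.

| Stacks | Earlier lower bound | Lower bound here | Upper bound |
|---|---|---|---|
| $p=k$ | $\Omega((\log n)^{1/(k+1)})$ [1] | $\Omega(\Lambda)$ | $O(\log n)$; $O(\Lambda)$ if $p\ge4$ [3] |
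| $p=k+j$, $0<j<k$ | $\Omega(1)$ | $\Omega(\Lambda^{1/(j+1)})$ | $O((\log n)^{1/(j+1)}(\log\log n)^2)$, proved here |
| $p\ge2k$ | $\Omega(1)$ | $\Omega(1)$ | $O(1)$ |

## 2. Related Work

**Lower bounds for on-line simulation.** Aanderaa [4] separated $k+1$ tapes from $k$ in real time, using the overlap method of Cook and Aanderaa [5] and data streams of geometrically separated rates. Paul, Seiferas and Simon [6] recast the argument in terms of incompressibility, and Paul [7] made it quantitative. The separated rates and retrieval requests in our hard input come from these works. Charging each transfer to one node of a tree over time follows Pătraşcu and Demaine [8].

**Reducing the number of tapes.** Hennie and Stearns [9] simulate any number of tapes by two with logarithmic slowdown. We use the recursive form of their method due to Pippenger and Fischer [10]. A recent preprint [3] shows that simulating $k$ tapes on-line by $p$ tapes takes $\Theta(n\log n/\log\log n)$ steps for all fixed $k>p\ge2$. Its lower bound reproduces the replies in a subinterval from a short description of the simulator's storage, and our Lemma 7 is of that kind. That theorem gives no lower bound when $p\ge k$.

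**Stopping-time decompositions.** Our simulation recurses only where a head's average velocity departs from a prediction. Bounding all such departures by one convex energy is a standard device from martingale theory and Calderón–Zygmund decompositions.

## 3. Tapes, Stacks and Origins

**Tape commands.** There are $k$ two-way infinite binary tapes, initially zero, each with one head. A *command* names a tape, an action (write 0, write 1, or keep the bit) and a direction in which the head then moves. Its *reply* is the bit scanned before the action. Larger tape alphabets change costs only by a constant factor.

**Simulators.** A *$p$-stack simulator* has a deterministic finite control and $p$ stacks over a finite alphabet. A step pushes a symbol, pops and inspects a symbol, reads a command, or gives a reply. Stacks initially hold infinitely many blanks. The simulator is *on-line*: it gives each reply before reading the next command. Its time $T(n)$ is the largest total number of steps on $n$ commands. It is *real-time* if it takes $O(1)$ steps on every command. Constants may depend on $k$ and on the simulator.

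**Definition 1** (Origins)**.** Fix a run of consecutive commands, divided into consecutive *parts*. An occurrence of a stack symbol is

- *inherited* if it was on its stack when the run began;
- *passed* if it is pushed in one part and popped in another;
- a *survivor* of part $u$ if it is pushed in $u$ and is still on its stack when the run ends.

**Lemma 1** (One turn per stack)**.** *For each stack, at most one part both pops an inherited symbol from it and leaves a survivor on it.*

*Proof.* A survivor lies above all remaining inherited symbols until the run ends, so no later part can pop one. □

## 4. Necessity: Releasing Old Data while Retaining New Data

**Theorem 2** (Lower bound)**.** *Let $0\le j<k$. Every $(k+j)$-stack simulator of $k$ tapes has*
$$T(n)=\Omega\Big(n\,\Big(\frac{\log n}{\log\log n}\Big)^{1/(j+1)}\Big).$$

*Proof idea.* The heads sweep over random data and overwrite it with fresh random bits, at $j+1$ separated speeds. If the simulator is fast, then at some time scale few symbols are passed.

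Random shifts make the head positions range over a $k$-dimensional grid. The heights of $k-1$ stacks cannot track such a grid, so a typical part pops inherited symbols from $k$ stacks. Occasional requests to reread recent data force each speed to be recorded on a stack that grows at a comparable rate, so a typical part leaves survivors on $j+1$ stacks. With only $k+j$ stacks, this contradicts Lemma 1 (Appendix A).

**Corollary 3** (Exact number of stacks)**.** *The following are equivalent: $p$ stacks simulate $k$ tapes in real time; $p$ stacks simulate $k$ tapes on-line in linear time; $p\ge2k$.*

Two stacks per tape give a real-time simulation, and Theorem 2 with $j=k-1$ excludes linear time for every $p<2k$. In terms of languages, the set of command sequences whose last reply is 1 is recognized in real time with $k$ tapes, but not with $2k-1$ stacks.

## 5. Sufficiency: Sharing Stacks among Heads of Similar Speed

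**Theorem 4** (Upper bound)**.** *Let $0\le j<k$ and $k+j\ge3$. There is a $(k+j)$-stack simulator of $k$ tapes with*
$$T(n)=O\big(n(\log n)^{1/(j+1)}(\log\log n)^2\big).$$

*Proof idea.* Let $\tau\approx(\log n)^{1/(j+1)}$. Each tape has a private stack, and the other $j$ stacks grow at the fixed rates $1,\tau^{-1},\dots,\tau^{1-j}$.

A steadily moving head reads from its private stack. It deposits the cells behind it on a shared stack whose rate is within a factor $\tau$ of its own speed, so they can be recovered at cost $O(\tau)$ each. A head slower than $\tau^{-j}$ keeps both sides of its tape on its private stack, at cost $O(\tau^{-j}\log n)=O(\tau)$ per unit of time. A change of velocity starts a recursive call, and a convexity argument bounds the total size of these calls (Appendix B).

**Corollary 5** (Stack–time frontier)**.** *For $k\le p<2k$ and $p\ge3$, the optimal time for simulating $k$ tapes on-line with $p$ stacks is $n(\log n)^{1/(p-k+1)+o(1)}$. For $p=k\ge4$ it is $\Theta(n\log n/\log\log n)$.*

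The first statement combines Theorems 2 and 4. The second combines Theorem 2 with the two-tape simulation of [3], run on four stacks. No other result here depends on [3].

## 6. Conclusion

The classical exchange rate of two stacks per tape cannot be improved without losing more than a constant factor in time. Below that rate, the loss is determined by how many head speeds the spare stacks can serve. For example, three stacks simulate two tapes with optimal slowdown $(\log n)^{1/2+o(1)}$. For $k<p<2k$ our bounds still differ by a power of $\log\log n$, and the lower bound concerns on-line simulation only.

## A. Proof of Theorem 2

Fix a simulator with $p=k+j$ stacks and put $g=j+1\le k$. Let $\kappa\ge1$ bits encode a stack symbol, and put $\varepsilon=1/(100\kappa gp)$. For a large integer $R$ define
$$J=R^g,\qquad D=J^{2k+1},\qquad L_s=D^{s+1},\qquad N=L_J,$$
$$\rho_i=R^{1-\min(i,g)}\quad(1\le i\le k),\qquad \rho=\rho_g=R/J.$$
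Asymptotic notation in this appendix refers to $R\to\infty$. Note that $\log N=\Theta(J\log J)=o(\rho L_0)$.

### A.1. The hard input

Positions are measured from where the heads stand when the input begins. First write a uniformly random string $X_i$ of $2N$ bits on each tape $i$, and return its head to position 0. Then issue one level-$J$ segment, defined as follows.

To *advance* a tape by $m$ is to issue $m$ commands, each writing a fresh random bit and moving right. A level-0 *segment* advances every tape $i$ by $\rho_iL_0$. For $s\ge1$, a level-$s$ segment has three stages.

1. **Shift.** For each $i$, draw $\xi_i$ uniformly from $\{0,\dots,D/J-1\}$ and advance tape $i$ by $\xi_i\rho_iL_{s-1}$.
2. **Children.** Issue $D$ segments of level $s-1$.
3. **Audit.** Select at most one tape, selecting tape $i\le g$ with probability $q_i=1/(J\rho_i)\le1/R$. Move its head back to where it stood when the segment began, and return it, keeping every bit.

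All random choices are independent. The shift and the children are the *parts* of the segment. Together they form its *body*, to which we apply Definition 1.

By induction, a level-$s$ segment moves head $i$ forward by between $\rho_iL_s$ and $(1+s/J)\rho_iL_s\le2\rho_iL_s$. An audit of tape $i$ therefore has at most $4\rho_iL_s$ commands. The whole input has length at most $N^*=(6k+4J)N$, and expected length at most $(6k+4g)N\le10kN$.

**Proposition 6** (Cost of the hard input)**.** *For large $R$, starting from any reachable configuration, the simulator takes more than $\varepsilon RN/6$ expected steps on this input.*

*Proof of Theorem 2 from Proposition 6.* Compare the expected time with the expected length. From every reachable configuration, some input of length at most $N^*$ costs at least $\varepsilon R/(60k)$ steps per command on average.

Given $n$, take the largest $R$ with $N^*\le n/2$. Then $R^g=\Theta(\log n/\log\log n)$. Concatenate such inputs until the length first reaches $n/2$. The result has at most $n$ commands and costs $\Omega(Rn)$ steps. □

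### A.2. Choosing a segment

Suppose that Proposition 6 fails. For a segment $S$ of level at least 1, let $t(S)$ be the number of steps in its body and $\omega(S)$ the number of passed symbols. Let $\alpha_i(S)$ be the number of steps that an audit of tape $i$ would take if it were issued after the body. Put
$$c(S)=t(S)/J+\omega(S)+\sum_{i\le g}q_i\alpha_i(S).$$

Summed over all segments, each of the three terms has expectation at most the expected running time:

- The bodies on each of the $J$ levels are disjoint.
- A symbol is passed in at most one segment, namely the lowest one containing both its push and its pop.
- The audits that are issued are disjoint, and each is selected independently of the preceding history.

The numbers $L_s$, summed over these segments, total $JN$. Hence some fixed position $S$ in the tree of segments, at a level $s\ge1$, has $\mathbb E\,c(S)\le\varepsilon\rho L_s/2$.

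Write $L=L_s$ and $\ell=L/D$. By Markov's inequality, the event $\mathcal G=\{c(S)\le\varepsilon\rho L\}$ has probability at least $1/2$. On $\mathcal G$,
$$t(S)\le\varepsilon RL,\qquad \omega(S)\le\varepsilon\rho L,\qquad \alpha_i(S)\le\varepsilon R\rho_iL\quad(i\le g).\tag{1}$$
From now on, parts, children and origins refer to $S$.

### A.3. Releasing old data

**Lemma 7** (Stacks that release)**.** *Except with probability $o(1)$, if $\mathcal G$ holds, then at least $7D/10$ children each pop inherited symbols from $k$ or more stacks.*

*Proof.* Call a child $u$ *cheap* if $t(S)\le RL$ and $u$

- takes at most $10R\ell$ steps,
- pops at most $10\varepsilon\rho\ell$ passed symbols, and
- pops inherited symbols from at most $k-1$ stacks.

On $\mathcal G$, at most $D/10$ children violate the first condition, and at most $D/10$ violate the second. It suffices to show that $\Pr[u\text{ is cheap}]=o(1)$ uniformly in $u$. Markov's inequality then bounds the number of cheap children by $D/10$, with probability $1-o(1)$.

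*Blocks.* Fix all random choices except $X=(X_1,\dots,X_k)$ and the shift vector $\xi$ of $S$, drawing in advance all bits that the shift might write. The commands of $u$ are now fixed. Head $i$ enters $u$ at position $y_i+\xi_i\rho_i\ell$, for some fixed $y_i$.

Let $m=\rho\ell$. For $0\le a<D/J$, let the *block* $X_{i,a}$ consist of the $m$ bits of $X_i$ starting at position $y_i+a\rho_i\ell$. These blocks are disjoint, so they are independent and uniform. The replies to the first $m$ advancing commands of $u$ on tape $i$ spell $X_{i,\xi_i}$.

*Views.* The inherited stacks depend on $X$ but not on $\xi$. A *view* selects $k-1$ of them. On each, it selects $20R\ell$ consecutive symbols, beginning at a depth that is a multiple of $10R\ell$ and is at most $RL$. There are at most $2^pD^{k-1}$ views. The content of a view can be encoded in $20\kappa kR\ell$ bits.

If $u$ is cheap, some view contains every inherited symbol that $u$ pops. We can replay $u$ from the content of this view and a hint. The hint gives the control state, the selected stacks, the offsets within the view, and the passed symbols that $u$ pops from each stack. It needs at most $10\kappa\varepsilon m+O(\log N)$ bits, and we pad it to $\lfloor m/2\rfloor$ bits.

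*Counting.* Say that a string $W$ of $20\kappa kR\ell$ bits *yields* $(i,a)$ if, for some hint, the replay from $W$ produces $X_{i,a}$ as its block for tape $i$. For fixed $W$ and $i$, the replay has at most $2^{m/2}$ possible outputs, and this set of outputs does not depend on $X$.

Put $K=100\kappa kJ$, so that $Km/2=50\kappa kR\ell$. The probability over $X$ that some $W$ yields $K$ distinct pairs is at most
$$2^{20\kappa kR\ell}\,(kD)^K\,2^{-Km/2}=o(1).$$

Fix an $X$ for which no such $W$ exists. If $u$ is cheap for $\xi$, then the content of a single view yields all $k$ pairs $(i,\xi_i)$. Each view does this for at most $K^k$ vectors $\xi$. The fraction of vectors for which $u$ is cheap is therefore at most
$$\frac{2^pD^{k-1}K^k}{(D/J)^k}=O\Big(\frac{J^{2k}}{D}\Big)=o(1).\qquad\square$$

### A.4. Retaining new data

**Lemma 8** (Stacks that retain)**.** *Except with probability $o(1)$, if $\mathcal G$ holds, then at least $4D/5$ children each leave survivors on $g$ or more stacks.*

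*Proof.* Fix $i\le g$ and consider the audit of tape $i$ after the body, whether or not it is selected. Call a child *thin* if this audit pops fewer than $\rho_i\ell/(4\kappa)$ of its survivors.

*Few children are thin.* Let $Y_u\in\{0,1\}^{\rho_i\ell}$ be the bits written on tape $i$ by the level-0 segments within child $u$. Fix every random choice except $Y=(Y_1,\dots,Y_D)$. This fixes the inherited stacks.

Suppose that $\mathcal G$ holds and that $U$ is a set of $\lceil D/(10g)\rceil$ thin children. Describe $Y$ by the following data:

1. The set $U$, and $Y_u$ for every $u\notin U$.
2. For each part and for the audit, the initial control state and the number of inherited symbols already removed from each stack.
3. For each part and stack, the passed symbols that the part pops and the number of survivors it leaves.
4. For each $u\in U$ and each stack, the survivors of $u$ that the audit pops.

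On each stack, the pre-existing symbols that a part pops are some passed symbols followed by consecutive inherited symbols. Items 1–3 therefore let us replay every part outside $U$ separately. Its survivors are the lowest symbols among those it leaves, and item 3 gives their number. Together with item 4, this determines every pre-existing symbol that the audit pops. Replaying the audit reveals all of $Y$.

By (1), every number in the description has $O(\log N)$ bits. The description thus has length at most
$$(D-|U|)\rho_i\ell+\kappa\varepsilon\rho L+\tfrac14|U|\rho_i\ell+O(D\log N).$$
The second term is at most $|U|\rho_i\ell/10$, and the last is $o(|U|\rho_i\ell)$. The description is therefore at least $|U|\rho_i\ell/2$ bits shorter than $Y$. Only an $o(1)$ fraction of strings have such a description. So, except with probability $o(1)$, $\mathcal G$ implies that at most $D/(10g)$ children are thin.

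*Each speed has its own stack.* Let $\gamma(u,x)$ be the number of survivors of $u$ on stack $x$, and put $a_i=\rho_i\ell/(4\kappa p)$. If $u$ is not thin, the audit pops at least $a_i$ of its survivors from some stack.

Call $(u,x)$ *heavy* if the audit pops a survivor of $u$ from $x$ and $\gamma(u,x)\ge Ra_i$. On each stack, the audit pops all survivors of every child that it reaches, except possibly the deepest such child. By (1), the number of heavy pairs is at most
$$p+\frac{\alpha_i(S)}{Ra_i}\le p+4\kappa p\varepsilon D\le\frac{D}{10g}.$$
Hence all but $D/(5g)$ children $u$ have a stack $x$ with $a_i\le\gamma(u,x)<Ra_i$.

The numbers $\gamma(u,x)$ are determined by the body and do not depend on which audit is considered. Apply the conclusion to all $i\le g$. The intervals $[a_i,Ra_i)$ are disjoint, so all but $D/5$ children leave survivors on $g$ distinct stacks. □

*Proof of Proposition 6.* With probability at least $1/2-o(1)$, the event $\mathcal G$ and the conclusions of both lemmas hold. Then at least $D/2$ children each pop inherited symbols from $k$ stacks and leave survivors on $g$ stacks. Since $k+g=p+1$, each of them does both on some stack. Lemma 1 gives $D/2\le p$, which is false for large $R$. □

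## B. Proof of Theorem 4

The notation of this appendix is independent of Appendix A.

### B.1. Reduction to moving blocks

**List operations.** Moving a delimited list from one stack to another reverses it, and moving it through a third stack preserves it. Three stacks can therefore rearrange and reverse a constant number of lists at their tops in linear time, leaving everything below intact. They can also make a pass with two input lists and one output list, or one input list and two output lists. In particular, copying, splitting and merging take linear time.

**Lemma 9** (Three-stack simulation, after [9], [10])**.** *Let $m\ge2$ be a power of two. Suppose we are given a unary ruler of length $m$ and, for each tape, the list of cells within distance $m$ of its marked head. Then three stacks can serve $m$ commands on-line, and return the updated lists, in $O(m\log m)$ steps.*

*Proof.* Do the following twice. Make a ruler of length $m/2$, cut out the cells within distance $m/2$ of each head, and put them above the remainders and a return marker. Serve $m/2$ commands recursively, and splice the results back. A single command is served directly. The time satisfies $f(m)=2f(m/2)+O(m)$. □

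**Phases and rounds.** We work in phases whose lengths are successive powers of two, starting from a large constant. It suffices to bound the time for a complete phase of $n$ commands, since an incomplete phase can be padded. For $j=0$, Lemma 9 proves the theorem. Assume from now on that $j\ge1$.

Let $b=\Theta(\log^Cn)$ be a power of two, nondecreasing from phase to phase, where $C$ is a large constant. Cut each tape into *blocks* of $b$ cells. Divide the phase into $N=n/b$ *rounds* of $b$ commands. A round needs only the three blocks around each head. Given these blocks, it costs $O(b\log b)$ steps by Lemma 9.

**The controller.** Each stored copy of a block has an $O(\log n)$-bit header giving its tape, its position and the recursion depth of its owner. The schedule below has $O(\log^2n)$ bits of control state, kept with a ruler of length $b$ at the top of a stack. Each of its decisions takes time polynomial in $\log n$, using two stacks as a work tape. Choose $C$ so that this time is $O(b)$.

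Moving, copying, creating or discarding one block then costs $O(b)$ steps. Call any such operation a *move*. The list operations apply to lists of blocks, with a linear number of moves. Regrouping the blocks between phases costs $O(n)$ steps. A schedule with $O(\varphi N)$ moves therefore takes time
$$O\big(n(\varphi+\log\log n)\big).\tag{2}$$

**Parameters.** Put
$$\tau=\lceil(\log n)^{1/(j+1)}\rceil,\qquad\theta=\tau^{-j},\qquad\lambda=1+\ln(1/\theta)=O(\log\log n).$$
Each tape has a *private stack*. The other $j$ stacks are *belts*. Belt $c\in\{1,\dots,j\}$ receives one new *slot* at the start of each period of $\sigma_c=\tau^{c-1}$ rounds. A slot has room for four blocks of each tape, with dummy blocks in its unused places.

Slots are never removed permanently, so the depth of a slot depends only on its age. The tapes can thus be scheduled independently. Each does its own bookkeeping between rounds and restores any stack it uses as scratch space. We describe the schedule for one tape.

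### B.2. Frames and episodes

Let $z(t)$ be the position of the block containing the head after $t$ rounds, so that $|z(t+1)-z(t)|\le1$. For a time interval $I=[s,t]$ write
$$|I|=t-s,\qquad\Delta(I)=z(t)-z(s),\qquad v(I)=\Delta(I)/|I|.$$

A *frame* $F$ opened at time $s$ has a predicted velocity $\hat v_F$, a radius $r_F$ and a time limit. Put $\mu_F=\max(|\hat v_F|,\theta)$. The frame holds copies of those blocks of its parent that lie within distance $r_F$ of $z(s)$.

The frame *stops* when its time limit expires, when $|z(t)-z(s)|=r_F$, or when its parent stops. It is then closed, and its blocks are written back to the parent. If several frames stop together, the innermost is closed first. Until it stops, a frame holds the three blocks around the head.

The root frame has prediction 0, radius $3N$ and time limit $N$. It holds all blocks within its radius, which include every nonblank block. We also write $F$ for the time interval during which the frame runs.

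A frame runs a sequence of *episodes*. An episode starting at time $t_0$ serves one round from the frame's own blocks. It then repeats the following, where $I=[t_0,t]$ and $t$ is the current time.

1. If $F$ has stopped, the episode ends.
2. Otherwise, if $|v(I)-\hat v_F|\le\mu_F/2$, the episode ends and is called *regular*.
3. Otherwise $I$ is a *failed prefix*. Let $w$ be the maximum of $\lceil\theta|I|\rceil$ and of $|\Delta(I')|$ over the failed prefixes $I'$ of this episode so far, including $I$. Open a child frame with prediction $v(I)$, radius $3w$ and time limit $\lceil|I|/2\rceil$, and run it until it stops.

Every round is the first round of exactly one episode, so there are $N$ episodes. Every round is served from the current copies of its blocks, so the replies are correct. Time limits at least halve along the recursion, so its depth is $O(\log N)$, and $O(\log^2n)$ bits of control state suffice.

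For an episode $E$ of $F$, let $a(E)$ be the maximum of $|\Delta(I)|+\mu_F|I|$ over its failed prefixes, or 0 if it has none.

**Lemma 10** (Children of one episode)**.** *The sum of $w+\mu_F|I|$ over the failed prefixes of $E$ is $O(\lambda(1+a(E)))$.*

*Proof.* The terms are nondecreasing, and the last term $m$ is at most $1+3a(E)$. Between consecutive failed prefixes, the child reaches either its time limit or its radius. In the first case $|I|$ grows by a factor of at least $3/2$. In the second, the new prefix has displacement at least $3w-w$, so $w$ at least doubles.

Hence, $e$ prefixes before the last one, $w|I|\le(2/3)^em^2/\mu_F$. Since $\theta|I|\le w\le|I|$ and $\theta\le\mu_F\le1$, both $w^2$ and $(\mu_F|I|)^2$ are at most $(2/3)^em^2/\theta$. That term is thus at most $m\min\{1,\,2(2/3)^{e/2}\theta^{-1/2}\}$. Summing over $e$ gives $O(\lambda m)$. □

### B.3. Storing a frame

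A *checkpoint* of a frame is the starting time of one of its episodes.

**Lemma 11** (Storage costs)**.** *The blocks of the open frames can be stored with the following costs in moves.*

1. *Opening and closing $F$, from and to a sorted list of its blocks, cost $O(\tau r_F)$.*
2. *Suppose that at time $t$ the latest checkpoint of $F$ is $t_0$ and no child of $F$ is open. For $r\ge1$, reading or overwriting the blocks within distance $r$ of $z(t_0)$ costs $O(\tau(r+\mu_F(t-t_0)))$.*
3. *Updating the layout after a regular episode $E$ costs $O(\tau(1+\mu_F|E|))$, apart from an additional $O(\theta N\log N+\sum_Fr_F)$ over the whole phase.*

*Proof.* Each frame places its private-stack data above those of its parent. There are two layouts.

**Moving frames: $|\hat v_F|\ge\theta$.** By symmetry, assume $\hat v_F=\mu>0$. Let $s$ be the opening time, let $I$ be the failed prefix that opened $F$, and put $h=\Delta(I)=\mu|I|$. Then $1\le h\le r_F$. Choose a belt $c$ with $\mu\le1/\sigma_c\le\tau\mu$.

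Consider the polygonal path through the points $(t,z(t))$, where $t$ ranges over the start of $I$ and the checkpoints of $F$. Its slopes lie in $[\mu/2,3\mu/2]$. Store each block at a position $y\in[z(s)-h,z(t_0))$ on belt $c$, in the slot containing the time at which the path passes $y$. Store all other blocks on the private stack, sorted by distance from $z(s)$, with the nearest on top.

The slots have enough room. The frame uses times in the half-open span from the start of $I$ to $t_0$, whose length is at least $1/\mu\ge\sigma_c$. Nested open frames have disjoint spans, because a child's span begins at its parent's latest checkpoint. A slot therefore meets at most two spans that use its belt. The times used by one frame are at least $2/(3\mu)\ge2\sigma_c/3$ apart, so each frame puts at most two blocks in a slot.

For (1), every slot used has age at most $2|I|$, and hence depth $O(|I|/\sigma_c)=O(\tau h)$.

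For (2), a belt block within distance $r$ of $z(t_0)$ has age at most $t-t_0+2r/\mu$, which gives the stated bound on its depth. The time limit ensures that $z(t_0)-z(s)\le3h/4$. The blocks on the private stack that lie to the left of $z(s)$ are at distance more than $h$ from it. It follows that every private-stack block within distance $r$ of $z(t_0)$ is among the top $2r+1$.

For (3), the blocks that the checkpoint has just crossed are on top of the private stack. They move to slots of age at most $|E|$.

**Slow frames: $|\hat v_F|<\theta$.** All blocks are on the private stack, initially sorted by distance from the head. A regular episode $E=[t_0,t_1]$ has $|v(E)|\le3\theta/2$.

After such an episode, let $2^e$ be the largest power of two that divides an integer in $(t_0,t_1]$. Perform a *rebuild of order $e$*: bring the blocks within distance $4\theta2^e$ of $z(t_1)$ to the top, sorted by that distance, and preserve the order of the other blocks. Opening the frame counts as a rebuild of infinite order.

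Since $|E|<2^{e+1}$, the rebuilt range contains the previous top block, at position $z(t_0)$. By induction, every top portion of the frame consists of an interval of positions. It is therefore an interleaving of two monotone lists, and can be sorted or overwritten with a linear number of moves.

We claim that at any checkpoint $t$, the blocks within distance $r\ge1$ of $z(t)$ are among the top $8r+1$. Take the least $e\ge0$ with $2\theta2^e\ge r$. Since $\theta\le1/2$, we have $\theta2^e\le r$. Let $t'\le t$ be the time of the latest rebuild of order at least $e$. Then $t-t'<2^e$, so the head is within $\frac32\theta2^e$ of $z(t')$ at every checkpoint in $[t',t]$.

At time $t'$, the blocks within distance $4\theta2^e$ of $z(t')$ form a top portion. Later rebuilds have radius at most $2\theta2^e$, so they only permute this portion. It contains every block within distance $r$ of $z(t)$, which proves the claim. Statements (1) and (2) follow, and a rebuild of order $e$ costs $O(1+\min\{\theta2^e,r_F\})$.

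For (3), distinguish three cases.

- If $2^e\le|E|$, the cost is $O(1+\theta|E|)$.
- If $2^e\ge|F|$, the cost is $O(r_F)$. This happens at most once in $F$.
- If $|E|<2^e<|F|$, charge $O(\theta2^e)$ to the round $u\in(t_0,t_1]$ that is divisible by $2^e$. The frames containing round $u$ are nested, each inside one episode of its parent. Hence each round is charged at most once.

Let $\nu(u)$ be the exponent of 2 in $u$. The charges in the last case total $O\big(\theta\sum_{u\le N}2^{\nu(u)}\big)=O(\theta N\log N)$. □

### B.4. Total size of the deviations

**Lemma 12** (Energy bound)**.** *Summed over all episodes of all frames, $\sum_Ea(E)=O(\lambda N)$.*

*Proof.* Define a convex function $\Phi$ and a metric $d$ on $[-1,1]$ by
$$\Phi(0)=\Phi'(0)=0,\qquad\Phi''(x)=\frac1{\max(|x|,\theta)},\qquad d(x,y)=\Big|\int_x^y\sqrt{\Phi''(u)}\,du\Big|.$$
Then $0\le\Phi\le\Phi'(1)=\lambda$. With $M=\max(|x|,|y|,\theta)$, we have
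$$(x-y)^2/M\le d(x,y)^2\le16(x-y)^2/M.\tag{3}$$
The first inequality holds because $\Phi''\ge1/M$ between $x$ and $y$. The second is immediate if $M=\theta$. Otherwise assume $x=M$ by symmetry, and bound $d$ by $\int_y^M|u|^{-1/2}du$. This integral is at most $2(M-y)/\sqrt M$ if $y\ge0$, and at most $4\sqrt M$ if $y<0$.

Let $\mathcal E(I)=|I|\,\Phi(v(I))$. Suppose that intervals $P$ partition $I$. Expand each $\Phi(v(P))$ around $v(I)$. The linear terms cancel, and each remainder is at least $(v(P)-v(I))^2/(2M)$, for the corresponding $M$. By (3),
$$\sum_P\mathcal E(P)-\mathcal E(I)\ge\frac1{32}\sum_P|P|\,d(v(P),v(I))^2\ge0.\tag{4}$$

The children of a frame $F$ and the first rounds of its episodes partition $F$. Call them its *pieces*, and let $G(F)$ be the left side of (4) for this partition. The sum over all frames telescopes:
$$\sum_FG(F)=\sum_{t=1}^N\mathcal E([t-1,t])-\mathcal E([0,N])\le\lambda N.\tag{5}$$

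*Failed prefixes.* Let $I$ be a failed prefix in $F$ and put $x=v(I)$. Since $|x-\hat v_F|>\mu_F/2$, we have $|x|+\mu_F\le5|x-\hat v_F|$. Also $\max(|x|,|\hat v_F|,\theta)\le|x|+\mu_F$. So (3) gives $|x|+\mu_F\le25\,d(x,\hat v_F)^2$.

If the prefix $I_E$ attains $a(E)$, the triangle inequality now yields
$$a(E)\le50|I_E|\Big(d(v(I_E),v(F))^2+d(v(F),\hat v_F)^2\Big).$$
The intervals $I_E$ within $F$ are disjoint unions of consecutive pieces. Together with the remaining pieces they partition $F$, and merging pieces does not increase the total energy. Thus (4) gives
$$\sum_{E\text{ of }F}a(E)\le1600\,G(F)+50|F|\,d(v(F),\hat v_F)^2.\tag{6}$$

*Prediction errors.* Let $F$ be opened by a failed prefix $I$. Then $\hat v_F=v(I)$ and $|F|\le|I|$. Apply the triangle inequality through $v(I\cup F)$, and then (4):
$$|F|\,d(v(F),\hat v_F)^2\le64\big(\mathcal E(I)+\mathcal E(F)-\mathcal E(I\cup F)\big).$$
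Over the children in one episode, the bracket telescopes to the energy of the episode's pieces minus the energy of the episode. By (4), its sum over all children of a frame $F'$ is at most $G(F')$.

For the root, the last term of (6) is $O(N)$ by (3). Summing (6) over all frames and using (5) proves the lemma. □

### B.5. Total cost

Consider an episode $E$ of $F$ starting at time $t_0$. Its first round costs $O(\tau)$ moves.

A child opened by a failed prefix $I$ uses blocks within distance $4w$ of $z(t_0)$, and stops by time $t_0+2|I|$. By Lemma 11, reading its blocks, opening it, closing it and writing back cost $O(\tau(w+\mu_F|I|))$ in total. This also covers the child's term in $\sum_Fr_F$.

Either $|E|=1$, or $|E|$ is at most twice the length of the last failed prefix. The layout update after $E$ is therefore covered by the same bounds. By Lemma 10, the episode accounts for $O(\tau\lambda(1+a(E)))$ moves.

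Opening and closing the root and extending the belts cost $O(\tau N)$. By Lemma 12, and since $\theta\log N\le\tau$, the whole schedule makes
$$O\Big(\tau\lambda\sum_E(1+a(E))+\theta N\log N+\tau N\Big)=O(\tau\lambda^2N)$$
moves per tape. Substituting $\varphi=\tau\lambda^2$ in (2) and summing over the phases proves Theorem 4. □
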